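# A sharp threshold among power scalings for saddle avoidance in an affine-scaling method for bound-constrained nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** For twice continuously differentiable equations on a bounded box, we ask which affine scalings keep an interior Gauss–Newton method away from saddle points of the residual. The method controls the multiplier of the elliptical trust region subproblem, truncates steps componentwise and uses a nonmonotone test. The Coleman–Li scaling and the minimum-scaling are the members $a=0$ and $a=1$ of a family in which an $a$th power of the gradient is added to the distance from a bound. For every $a\ge0$, all limit points are stationary. For $a\ge1$ and all but countably many initial damping parameters, the starting points that lead to a saddle with negative curvature in the free variables form a null set. No nondegeneracy is required. This conclusion fails for every $0\le a<1$. With the Coleman–Li scaling, a nondegenerate interior saddle can attract an open set of starting points, and this persists under small perturbations of the system.

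**Key words:** bound constraint; affine scaling; minimum-scaling; strict saddle point; nonmonotone technique

## 1 Introduction

This paper concerns the choice of the scaling matrix in interior methods for the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\}.\tag{1.1}$$

Here $F:U\to\mathbf R^n$, the set $U\supset\Omega$ is open, and $l_i<u_i$.

The scaling of Coleman and Li [1] was applied to (1.1) by Bellavia et al. in [2], and combined with interior backtracking by Zhu in [3]. Kanzow and Klug in [4, 5] introduced the minimum-scaling, which is locally Lipschitz continuous. Sun and Zhu in [6] used it in the elliptical Gauss–Newton subproblem, on the ground that it permits stronger global convergence results than the Coleman–Li scaling. That comparison concerns the hypotheses of first-order convergence proofs. We ask whether the two scalings differ in *the kind of point to which the iterates converge*.

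They do, and the minimum-scaling lies exactly on the dividing line. We join the two scalings by a family with an exponent $a\ge0$ and run one algorithm with each member. The algorithm retains the subproblem and the nonmonotone reference value of [6], but it controls the multiplier instead of the radius and truncates each component separately. For $C^2$ systems on a bounded box, every member has only stationary limit points (Theorem 3.1). At second order there are three cases.

* For $a\ge1$, which includes the minimum-scaling, almost no starting point leads to a strict saddle point, for all but countably many values of the damping parameter (Theorem 3.2). The saddles may be nonisolated, lie on the boundary, and violate strict complementarity.
* For $0<a<1$, a segment of interior strict saddles can attract an open set for every sufficiently large damping parameter (Theorem 4.1). An interior saddle with a generic Hessian is still avoided, again for all but countably many parameters (Theorem 4.2).
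* For $a=0$, which includes the Coleman–Li scaling, a nondegenerate interior saddle can attract an open set for every sufficiently large damping parameter. For each such parameter this holds on an open set of systems (Theorem 4.3).

Saddle avoidance for smooth first-order iterations was established by Lee et al. in [7]. The closest constrained result known to us is due to Panageas et al. [8]. They obtain the same second-order condition, also without strict complementarity, for multiplicative weights with small steps, whose iteration map is a diffeomorphism. Recently, Muşat and Boumal treated a stabilized line search in [9] and nonautonomous iterations in [10]. We take from [9] the idea of combining an eventually constant step parameter with a generic initial value of it. Nouiehed et al. in [11] showed that projected gradient steps can be attracted to a saddle on the boundary.

These results do not decide our question, because the scalings here depend nonsmoothly on the gradient. In our counterexamples the iterates stay away from the boundary, the damping parameter never changes, and no step is rejected or truncated. The attraction comes from the scaling.

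Section 2 describes the scalings and the algorithm. Section 3 contains the convergence and avoidance theorems, and Section 4 treats $a<1$.

## 2 Algorithms

Write $J=F'$ and

$$f=\tfrac12\|F\|^2,\qquad g=\nabla f=J^TF,\qquad B=J^TJ,\qquad H=\nabla^2f,$$

with Euclidean norms. Superscripts number the iterates. The following assumption holds throughout.

**Assumption 1** The box $\Omega$ is bounded and $F\in C^2(U)$.

A point $x^*\in\Omega$ is *stationary* if $g_i(x^*)>0$ implies $x_i^*=l_i$ and $g_i(x^*)<0$ implies $x_i^*=u_i$. Let $\mathcal I=\{i\mid l_i<x_i^*<u_i\}$, and let $\mathcal A$ be its complement. A stationary point is a *strict saddle* if $H_{\mathcal{II}}(x^*)$ has a negative eigenvalue. Directions that leave an active bound are not tested. A root minimizes $f$, so $F(x^*)\ne0$ at a strict saddle.

Given $\gamma>0$ and $a\ge0$, put $\psi(t)=\gamma t^a$ for $t>0$ and $\psi(t)=0$ for $t\le0$. Define $D(x)=\mathrm{diag}(d_i(x))$ by

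$$d_i(x)=\min\{x_i-l_i+\psi(-g_i(x)),\ u_i-x_i+\psi(g_i(x))\}.\tag{2.1}$$

For $a=1$ this is the minimum-scaling. Let $\chi=\max_i(u_i-l_i)$. For $a=0$ and $\gamma\ge\chi$ it is the Coleman–Li scaling, with the distance to the nearer bound used when $g_i=0$. On $\mathrm{int}(\Omega)$ we always have

$$0<d_i\le\chi,\qquad d_i\le x_i-l_i\ \text{ if } g_i\ge0,\qquad d_i\le u_i-x_i\ \text{ if } g_i\le0.\tag{2.2}$$

For $\mu>0$ and $x\in X=\{x\in\mathrm{int}(\Omega)\mid F(x)\ne0\}$, let

$$\lambda=\mu\|F(x)\|,\qquad W=B+\lambda D^{-1},\qquad p=p_\mu(x)=-W^{-1}g.\tag{2.3}$$

Then $p$ solves the elliptical subproblem

$$\min_s\ g^Ts+\tfrac12s^TBs\quad\text{s.t.}\quad\|D^{-1/2}s\|\le\Delta$$

with radius $\Delta=\|D^{-1/2}p\|$ and multiplier $\lambda$. A multiplier proportional to $\|F\|$ is familiar from Levenberg–Marquardt methods [12]. We keep it positive because a full Newton step solves every affine equation of the system exactly, and so can map an open set into a hyperplane.

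Feasibility is restored componentwise, in the spirit of [13]. For fixed $\theta\in(0,1)$ put

$$T_\mu(x)_i=x_i+\mathrm{median}\{\theta(l_i-x_i),\ p_i,\ \theta(u_i-x_i)\}.\tag{2.4}$$

Thus $T_\mu$ is a Borel map from $X$ into $\mathrm{int}(\Omega)$.

**Algorithm 2.1**

**Initialization step** Fix $\beta\in(0,\frac12)$, $\omega,\theta\in(0,1)$, an integer $C\ge0$, a damping parameter $\mu_0>0$, and $x^0\in\mathrm{int}(\Omega)$. Set $k=0$.

**Main step**

(1) If $g(x^k)=0$, stop.

(2) Let $f_k^{\max}=\max_{0\le j\le\min\{k,C\}}f(x^{k-j})$. Take the first $\mu$ among $\mu_k,\mu_k/\omega,\mu_k/\omega^2,\dots$ for which

$$f(T_\mu(x^k))\le f_k^{\max}+\beta\,g(x^k)^Tp_\mu(x^k).\tag{2.5}$$

(3) Set $x^{k+1}=T_\mu(x^k)$ and $\mu_{k+1}=\mu$. Increase $k$ by one and return to (1).

If the algorithm stops, we continue $(x^k,\mu_k)$ as a constant sequence.

## 3 Global convergence analysis

We begin with three lemmas. The first shows in particular that step (2) is finite.

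**Lemma 3.1** Let $a\ge0$, $x\in X$ and $\delta=-g^Tp$. Then

$$\delta\ge\frac{\lambda\|p\|^2}{\chi},\qquad \delta\ge\frac{\mu^2\|p\|^4}{\chi^2},\qquad \delta\ge\frac{\|D^{1/2}g\|^2}{\chi\|B\|+\lambda}.\tag{3.1}$$

There is a constant $\bar\lambda$, independent of $x$, such that $f(T_\mu(x))\le f(x)-\delta/2$ whenever $\lambda\ge\bar\lambda$.

**Proof** Put $\hat p=D^{-1/2}p$. The first and third inequalities follow from

$$\delta=p^TBp+\lambda\|\hat p\|^2=(D^{1/2}g)^T(D^{1/2}BD^{1/2}+\lambda I)^{-1}D^{1/2}g.$$

Since $p$ minimizes $\|F+Js\|^2+\lambda\|D^{-1/2}s\|^2$ over $s$,

$$\|F+Jp\|^2+\lambda\|\hat p\|^2\le\|F\|^2.$$

Hence $\|F\|\ge\mu\|\hat p\|^2$, and $\delta\ge\mu\|F\|\|\hat p\|^2\ge\mu^2\|\hat p\|^4$. This gives the second inequality.

By (2.3),

$$\lambda p_i=-d_i\,(g+Bp)_i=-d_i\,(J^T(F+Jp))_i.\tag{3.2}$$

So $|p_i|\le\theta d_i$ if $\lambda\ge\theta^{-1}\max_\Omega\|J\|\|F\|$. Let $s=T_\mu(x)-x$. Each $s_i$ lies between $0$ and $p_i$, and by (2.2) we have $s_i=p_i$ whenever $g_ip_i<0$. Thus $g^Ts\le-\delta$ and $\|s\|\le\|p\|$. If $L$ bounds $\|H\|$ on the segment $[x,x+s]$, then

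$$f(x+s)\le f(x)-\Big(1-\frac{L\chi}{2\lambda}\Big)\delta.\tag{3.3}$$

Taking $L=\max_\Omega\|H\|$ proves the last assertion. □

Note that (3.3) also holds, for any $\lambda>0$, whenever the step is not truncated.

The next lemma adapts an argument of [9] to our piecewise smooth maps. "Null" refers to Lebesgue measure.

**Lemma 3.2** Let $a\ge0$. All but countably many $\mu_0>0$ have the following property: for every null set $N$, the starting points for which some iterate lies in $N$ form a null set.

**Proof** A *branch* $\nu$ specifies, for each $i$, a sign $+$, $0$ or $-$ for $g_i$, one term of (2.1), and one term of (2.4). Let $X_\nu$ be the open subset of $X$ where the specified nonzero signs are correct. Define $T_\mu^\nu$ on $X_\nu$ by the chosen terms, replacing $\psi(\pm g_i)$ by $\gamma|g_i|^a$ or by $0$ according to the specified sign. This map is $C^1$. There are finitely many branches, and each $x\in X$ belongs to some $X_\nu$ with $T_\mu(x)=T_\mu^\nu(x)$.

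Fix $\nu$ and $x\in X_\nu$. On this branch

$$\partial_jp=-W^{-1}\big(\partial_jg+(\partial_jW)p\big).$$

These vectors are $O(1/\mu)$ as $\mu\to\infty$. They are rational in $\mu$, with common denominator $(\det W)^2$ of degree $2n$. Hence $\det(T_\mu^\nu)'(x)$ is a rational function of degree at most $2n^2$, and it tends to a power of $1-\theta$. It therefore has at most $2n^2$ zeros.

Let $Z_\mu\subset X_\nu$ be the set where this determinant vanishes. Each point lies in at most $2n^2$ of these sets, so the volumes of any finite number of them sum to at most $2n^2\,\mathrm{vol}(\Omega)$. Thus $Z_\mu$ is null for all but countably many $\mu$. Outside $Z_\mu$ the map $T_\mu^\nu$ is a local diffeomorphism. Consequently, for $\mu$ outside a countable set $\mathcal E$, preimages of null sets under $T_\mu$ are null.

Choose $\mu_0$ so that no $\mu_0\omega^{-j}$ belongs to $\mathcal E$. Each iterate is the image of $x^0$ under one of the countably many finite compositions of the maps $T_{\mu_0\omega^{-j}}$. The assertion follows. □

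We call such $\mu_0$ *admissible*. The third lemma is a form of the classical invariant cone argument (cf. [10]). It requires no linear approximation in the components $\mathcal A$.

**Lemma 3.3** Let $\mathcal I,\mathcal A$ partition $\{1,\dots,n\}$. Let $P$ be diagonalizable over $\mathbf R$ with an eigenvalue greater than $1$, and let $E$ be any matrix of the appropriate size. There are $\varepsilon>0$ and $e\in\mathbf R^n\setminus\{0\}$ with the following property. If $v^0$ is a nonzero multiple of $e$ and, for all $k$,

$$\|v^{k+1}_{\mathcal I}-Pv^k_{\mathcal I}-Ev^k_{\mathcal A}\|\le\varepsilon\|v^k\|,\qquad \|v^{k+1}_{\mathcal A}\|\le\|v^k_{\mathcal A}\|+\varepsilon\|v^k\|,\tag{3.4}$$

then $\{v^k\}$ is unbounded.

**Proof** Expand $v_{\mathcal I}$ in an eigenbasis of $P$. Let $\alpha(v)$ be the sum of the moduli of the coefficients belonging to eigenvalues of modulus greater than $1$, and let $\zeta(v)$ be the corresponding sum for the others. Let $\rho$ be the least eigenvalue modulus greater than $1$.

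Choose $b$ so that the moduli of the coefficients of $Ev_{\mathcal A}$ sum to at most $b\|v_{\mathcal A}\|$. Take $1<\kappa<\rho$ and $K>b/(\kappa-1)$, and set $\Phi(v)=\alpha(v)-\zeta(v)-K\|v_{\mathcal A}\|$. By (3.4),

$$\Phi(v^{k+1})-\kappa\Phi(v^k)\ge(\rho-\kappa)\alpha(v^k)+(\kappa-1)\zeta(v^k)+\big((\kappa-1)K-b\big)\|v^k_{\mathcal A}\|-O(\varepsilon)\|v^k\|.$$

The first three terms on the right define a norm of $v^k$, so the right side is nonnegative for small $\varepsilon$. Let $e_{\mathcal A}=0$, and let $e_{\mathcal I}$ be an eigenvector with eigenvalue greater than $1$. Then $\Phi(v^k)\ge\kappa^k\Phi(v^0)\to\infty$. □

At first order the scalings behave alike.

**Theorem 3.1** For every $a\ge0$,

$$\|D(x^k)^{1/2}g(x^k)\|\to0,\qquad\|x^{k+1}-x^k\|\to0,$$

and every limit point is stationary. The values $f(x^k)$ converge. If their limit is positive, then $\mu_k$ is eventually constant.

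**Proof** We may assume that the algorithm does not stop. Let $\delta_k$ be the value of $\delta$ for the accepted step. We follow Grippo et al. [14]. The sequence $f_k^{\max}$ is nonincreasing, with a limit $\bar f$. Let $\ell(k)\in[k-C,k]$ be an index attaining $f_k^{\max}$.

We claim that $f(x^{\ell(k)-j})\to\bar f$ for each fixed $j\ge0$. This is clear for $j=0$. If it holds for $j$, then (2.5) gives $\delta_{\ell(k)-j-1}\to0$. The corresponding steps tend to zero by the second inequality of (3.1), since $\mu_k\ge\mu_0$. Uniform continuity of $f$ gives the claim for $j+1$.

As $0\le\ell(k+C)-k\le C$, it follows that $f(x^k)\to\bar f$. Then $\delta_k\to0$ by (2.5), and $\|x^{k+1}-x^k\|\to0$.

If $\bar f=0$, then $g(x^k)\to0$. If $\bar f>0$, Lemma 3.1 shows that $\mu_k$ is bounded, hence eventually constant, and the third inequality of (3.1) applies. In both cases $D(x^k)^{1/2}g(x^k)\to0$.

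Finally, suppose $g_i(x^*)>0$ and $x_i^*>l_i$. Then $d_i\ge\min\{x_i-l_i,\psi(g_i)\}$ is bounded away from zero near $x^*$, so $x^*$ is not a limit point. The case $g_i(x^*)<0$, $x_i^*<u_i$ is symmetric. □

For the minimum-scaling, more is true.

**Theorem 3.2** Let $a\ge1$ and let $\mu_0$ be admissible. The set of $x^0\in\mathrm{int}(\Omega)$ for which Algorithm 2.1 converges to a strict saddle is null.

**Proof** Fix $\mu>0$ and a strict saddle $x^*$. A star marks values at $x^*$, so $\lambda_*>0$. Let $x,y\in\mathrm{int}(\Omega)$ tend to $x^*$, and put $v=x-y$. Since $a\ge1$, the matrix $D$ is Lipschitz continuous on $\Omega$. Also $d_i^*=0$ exactly when $i\in\mathcal A$.

We first show that $G=Dg$ satisfies

$$G(x)-G(y)=\big(D_*H_*+\mathrm{diag}(|g_i^*|)\big)v+o(\|v\|).\tag{3.5}$$

If $g_i^*>0$, then $G_i=(x_i-l_i)g_i$ near $x^*$. This is a $C^1$ function with gradient $g_i^*e_i$ at $x^*$. The case $g_i^*<0$ is symmetric. If $g_i^*=0$, whether or not the bound is active, then

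$$G_i(x)-G_i(y)=d_i(x)\big(g_i(x)-g_i(y)\big)+g_i(y)\big(d_i(x)-d_i(y)\big)=d_i^*(H_*v)_i+o(\|v\|).$$

This proves (3.5).

Now $p=-(DB+\lambda I)^{-1}G$. The eigenvalues of $D_*B_*$ are nonnegative, so the inverse is Lipschitz continuous near $x^*$. Since $G(x^*)=0$,

$$p(x)-p(y)=-(D_*B_*+\lambda_*I)^{-1}\big(D_*H_*+\mathrm{diag}(|g_i^*|)\big)v+o(\|v\|).\tag{3.6}$$

Both factors are block upper triangular with respect to $(\mathcal I,\mathcal A)$. The components in $\mathcal I$ are not truncated near $x^*$, because $p\to0$. Therefore, for some matrix $E$,

$$(T_\mu(x)-T_\mu(y))_{\mathcal I}=Pv_{\mathcal I}+Ev_{\mathcal A}+o(\|v\|),\qquad P=I-\big(B^*_{\mathcal{II}}+\lambda_*(D^*_{\mathcal{II}})^{-1}\big)^{-1}H^*_{\mathcal{II}}.$$

The matrix inverted in $P$ is positive definite. Hence $P$ is diagonalizable over $\mathbf R$, and by the law of inertia it has an eigenvalue greater than $1$.

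Let $i\in\mathcal A$, say $x_i^*=l_i$, and put $c_i=|g_i^*|/\lambda_*$. Near $x^*$,

$$T_\mu(x)_i-l_i=\max\{(1-\theta)(x_i-l_i),\ x_i-l_i+p_i(x)\}.$$

By (3.6), $p_i(x)-p_i(y)=-c_iv_i+o(\|v\|)$. If $c_i\le1$, each entry of the maximum thus changes by at most $|v_i|+o(\|v\|)$ between $y$ and $x$. If $c_i>1$, then (3.2) gives $p_i=-(c_i+o(1))(x_i-l_i)$, so the first entry is the maximum throughout a neighbourhood. In either case

$$|T_\mu(x)_i-T_\mu(y)_i|\le|v_i|+o(\|v\|).$$

It follows that there is an open ball $V$ about $x^*$ such that the difference of any two $T_\mu$-orbits remaining in $V$ satisfies (3.4). By Lemma 3.3, the Borel set $S(\mu,V)$ of points whose orbits remain in $V$ meets each line parallel to $e$ at most once. By Fubini's theorem it is null.

For each $\mu=\mu_0\omega^{-j}$, cover the strict saddles by countably many such balls. Let $N$ be the union of all the resulting sets $S(\mu,V)$. If $\{x^k\}$ converges to a strict saddle, Theorem 3.1 shows that its tail is an orbit of a single $T_\mu$. Some iterate therefore lies in the null set $N$, and Lemma 3.2 completes the proof. □

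**Corollary 3.1** Let $a\ge1$ and let $\mu_0$ be admissible. Suppose that either

(i) there are at most countably many stationary points with $F\ne0$, or

(ii) $F$ is real analytic and $C=0$.

Then for almost every $x^0$, every limit point $x^*$ is stationary and $H_{\mathcal{II}}(x^*)$ is positive semidefinite.

**Proof** Let $\bar f=\lim f(x^k)$. If $\bar f=0$, all limit points are roots. Otherwise, by Theorem 3.2, it suffices to prove that $\{x^k\}$ converges. In case (i), its limit set is connected, because the steps tend to zero, and countable. It is therefore one point.

In case (ii) we use the argument of [15], and may assume that the algorithm does not stop. Substitute $x_i=l_i+(u_i-l_i)\sin^2y_i$ in $f$, obtaining an analytic function $\tilde f(y)$. Then

$$\|\nabla\tilde f\|^2=4\sum_i(x_i-l_i)(u_i-x_i)g_i^2\le4\chi\|D^{1/2}g\|^2.$$

The Łojasiewicz inequality gives $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla\tilde f\|\ge c|\tilde f-\bar f|^\vartheta$ on $[0,\pi/2]^n$ whenever $|\tilde f-\bar f|$ is small. Put $\eta_k=f(x^k)-\bar f>0$. The geometric mean of the first and third inequalities of (3.1), together with (2.5), gives $\eta_k-\eta_{k+1}\ge c'\eta_k^\vartheta\|x^{k+1}-x^k\|$ for some $c'>0$ and all large $k$. By concavity,

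$$(1-\vartheta)c'\|x^{k+1}-x^k\|\le\eta_k^{1-\vartheta}-\eta_{k+1}^{1-\vartheta}.$$

So the steps are summable. □

## 4 Convergence to saddle points

We now show that no exponent below $1$ can be allowed in Theorem 3.2. Both examples use the same mechanism. The scaling (2.1) gives a variable more freedom when steepest descent would move it away from its nearer bound. The off-diagonal part of $B$ may use that freedom to drag the variable in the opposite direction. For $a<1$ this effect can outweigh the repulsion from the saddle, which is only linear in $g_i$.

In both examples we write $r=x_2-x_3$, $\tau=1/\mu_0$ and $x^+=x+p_{\mu_0}(x)$.

**Theorem 4.1** Let $\Omega=[-1,3]^3$ and

$$F(x)=(\rho\cos\varphi,\ \rho\sin\varphi,\ x_1)^T,\qquad \rho=1-\tfrac12r^2,\qquad \varphi=x_2+x_3-x_1.$$

This system has interior roots. For each $a\in(0,1)$ there is $\bar\mu$ such that, for all $\mu_0\ge\bar\mu$ and all $\gamma,\beta,\omega,\theta,C$, Algorithm 2.1 converges to an interior strict saddle from every point of a nonempty open set.

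**Proof** The point $(0,\sqrt2,0)$ is a root. We have $f=\frac12(\rho^2+x_1^2)$ and

$$g=(x_1,-\rho r,\rho r)^T,\qquad B=\nabla\rho\nabla\rho^T+\rho^2\nabla\varphi\nabla\varphi^T+e_1e_1^T.$$

The interior points with $x_1=r=0$ are strict saddles, with Hessian eigenvalues $1,-2,0$. Near the origin $d_i=1+x_i+\psi(-g_i)$, so

$$d_2-d_3=r+\gamma\,\mathrm{sgn}(r)|\rho r|^a.\tag{4.1}$$

Put $w=\rho^2(p_2+p_3-p_1)$ and $q=p_2-p_3$. The equations $Wp=-g$ read

$$\begin{aligned}(1+\lambda/d_1)p_1-w&=-x_1,\\ \lambda p_2&=d_2(\rho r-r^2q-w),\\ \lambda p_3&=d_3(-\rho r+r^2q-w).\end{aligned}\tag{4.2}$$

Define

$$h=\Big(1+\mu_0+\frac1{1+2\tau}\Big)^{-1}<\tau,\qquad c=\frac{\gamma\tau h}{1+2\tau},\qquad m=\frac1{1-a}>1,$$

and consider the nonempty open set

$$V_\varepsilon=\{x\mid x_1>0,\ \ |r|<(cx_1)^m,\ \ x_1+|x_i|<\varepsilon\ \ (i=2,3)\}.$$

Below, $o(1)$ is uniform on $V_\varepsilon$ as $\varepsilon\to0$, with all parameters fixed. On this set $r=o(x_1)$, $D=I+o(1)$ and $\lambda=\mu_0+o(1)$. Solving (4.2) gives

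$$p_1=-(h+o(1))x_1,\qquad w=\Big(\frac h{1+2\tau}+o(1)\Big)x_1,\qquad p_i=-\Big(\frac{\tau h}{1+2\tau}+o(1)\Big)x_1\quad(i=2,3).\tag{4.3}$$

Subtracting the last two equations of (4.2) gives the exact identity

$$\lambda q=(d_2+d_3)(\rho r-r^2q)-(d_2-d_3)w.$$

By (4.1) and (4.3), therefore,

$$r^+=r+q=(1+2\tau+o(1))\,r-(c+o(1))\,x_1\,\mathrm{sgn}(r)|r|^a.$$

Let $t=r/(cx_1)^m\in(-1,1)$. Since $1+ma=m$,

$$t^+=(1-h)^{-m}\big[(1+2\tau)t-\mathrm{sgn}(t)|t|^a\big]+o(1).$$

For $0\le t\le1$ we have $t\le t^a\le at+1-a$, and hence $0\le t^a-t\le1-a$. Thus

$$|t^+|\le(1-\tau)^{-m}(1-a+2\tau)+o(1).$$

Choose $\bar\mu\ge24$, depending only on $a$, so that the first term on the right is less than $1$ for all $\mu_0\ge\bar\mu$. For small $\varepsilon$ we then have $|t^+|<1$. Moreover, (4.3) gives $0<x_1^+\le(1-h/2)x_1$ and $|p_i|\le-p_1$ for $i=2,3$. So $x_1+|x_i|$ does not increase, and $x^+\in V_\varepsilon$.

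For small $\varepsilon$ the step is not truncated. Inequality (3.3) holds with $L=3$, $\chi=4$ and $\lambda\ge\mu_0/2\ge12$, so the first trial satisfies (2.5). The algorithm therefore stays in $V_\varepsilon$ with $\mu_k=\mu_0$. Its steps are $O(x_1^k)$, and $x_1^k$ decreases geometrically. The iterates converge to an interior point with $x_1=r=0$. □

This example has a special structure. For $0<a<1$, some such structure is necessary.

**Theorem 4.2** Let $0<a<1$, and let $x^*$ be an interior strict saddle. Suppose that $H_*D_*$ has $n$ distinct nonzero eigenvalues and no eigenvector with a zero entry. Then, for all but countably many $\mu_0$, the starting points from which Algorithm 2.1 converges to $x^*$ form a null set.

Here $D_*$ depends only on the position of $x^*$ in the box. The spectral condition holds for an open dense set of symmetric matrices $H_*$, since it is equivalent to the same condition on $D_*^{1/2}H_*D_*^{1/2}$.

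**Proof** Put $M=I-H_*W_*^{-1}$. This matrix has real eigenvalues and is rational in $\mu$. As $\mu\to\infty$, we have $\lambda_*(I-M)\to H_*D_*$. So for large $\mu$, the eigenvalues of $M$ are nonzero with distinct moduli, and no eigenvector has a zero entry.

These properties are equivalent to the nonvanishing of finitely many rational functions of $\mu$: $\det M$, the discriminant of the characteristic polynomial of $M^2$, and, for each $i$, the determinant with rows $e_i^TM^j$, $0\le j<n$. They therefore hold for all but finitely many $\mu$. Take an admissible $\mu_0$ for which they hold at every $\mu=\mu_0\omega^{-j}$, and fix such a $\mu$.

We use Poincaré's theorem for systems [16]. It states that if $z^{k+1}=M_kz^k$, $M_k\to M$, and the eigenvalues of $M$ have distinct moduli, then either $z^k=0$ eventually, or $z^k=\xi_k(z+o(1))$ for scalars $\xi_k$ and an eigenvector $z$ of $M$.

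Consider a $T_\mu$-orbit converging to $x^*$ without reaching it. Since $H_*$ is nonsingular, $z^k=g(x^k)$ is nonzero for large $k$. Continuity of $D$ gives $z^{k+1}=Mz^k+o(\|z^k\|)$, so Poincaré's theorem applies. Hence there is $c>0$, depending only on $M$, such that for large $k$

$$\pi_i^k\,g_i(x^k)\ge c\|g(x^k)\|>0\qquad(i=1,\dots,n),\tag{4.4}$$

where $\pi=\{\pi^k\}$ is a constant or alternating sequence of sign vectors. There are finitely many such $\pi$. Let $S_\pi$ be the Borel set of points whose orbits stay in a small ball about $x^*$ and satisfy (4.4) for all $k\ge0$.

Suppose that $x,y$ near $x^*$ satisfy (4.4) with the same sign vector. By symmetry assume $\|g(y)\|\le\|g(x)\|$. The mean value theorem gives

$$|d_i(x)-d_i(y)|\le|x_i-y_i|+\gamma a\,(c\|g(y)\|)^{a-1}|g_i(x)-g_i(y)|.$$

Thus $\|D(x)-D(y)\|\,\|g(y)\|=O(\|g(y)\|^a)\|x-y\|$. As $x,y\to x^*$, it follows that

$$\begin{aligned}p(x)-p(y)&=-W(x)^{-1}(g(x)-g(y))-\big(W(x)^{-1}-W(y)^{-1}\big)g(y)\\&=-W_*^{-1}H_*(x-y)+o(\|x-y\|).\end{aligned}$$

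No step is truncated near $x^*$. Lemma 3.3, with $\mathcal A=\emptyset$ and $P=I-W_*^{-1}H_*$, and Fubini's theorem show that $S_\pi$ is null if the ball is small enough. By Theorem 3.1, every run converging to $x^*$ meets $\{x^*\}$ or one of the countably many sets $S_\pi$ obtained as $\mu$ and $\pi$ vary. Lemma 3.2 completes the proof. □

For the Coleman–Li scaling, no genericity assumption on $F$ can help.

**Theorem 4.3** Let $0<\sigma\le1$ and $\Omega=[-1,1]\times[\sigma-2,\sigma+2]\times[-1,1]$. Put $Q=\frac12x_1^2+x_3^2-r^2$ and

$$F_1=x_2-x_1,\qquad F_2=x_3+2x_1,\qquad F_3=1+Q-\tfrac12(F_1^2+F_2^2).$$

This quadratic system has two interior roots, and the origin is a strict saddle with nonsingular Hessian.

Let $a=0$ and $\gamma\ge2\sigma$, which includes the Coleman–Li scaling. There is $\bar\mu$, depending only on $\sigma$, such that for all $\mu_0\ge\bar\mu$ and all $\beta,\omega,\theta,C$, Algorithm 2.1 converges to the origin from every point of a nonempty open set. For fixed parameters, the same holds for every system sufficiently close to $F$ in $C^2(\Omega)$, with the origin replaced by the nearby saddle.

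**Proof** The roots are $\pm\frac{\sqrt2}3(1,1,-2)$. We have $f=\frac12+Q+O(\|x\|^4)$, and $Q$ is nonsingular and indefinite. Further,

$$\nabla Q=(x_1,\,-2r,\,2x_3+2r)^T,\qquad B_0=B(0)=\begin{pmatrix}5&-1&2\\-1&1&0\\2&0&1\end{pmatrix}.$$

Near the origin $D=D_0+O(\|x\|)$, where $D_0=\mathrm{diag}(1,d,1)$ and

$$d=2+\sigma\ \text{ if } g_2<0,\qquad d=2-\sigma\ \text{ if } g_2\ge0.\tag{4.5}$$

For $x_1>0$ define $t,v$ by $r=\tau tx_1$ and $x_3=\tau(2+v)x_1$. Consider the nonempty open set

$$V_\varepsilon=\{x\mid 0<x_1<\varepsilon,\ \ |t|<\sigma/20,\ \ |v|<\sigma/5\}.$$

For small $\tau$, the constants in the following $O$-terms are absolute. The step with frozen coefficients is

$$\bar p=-(B_0+\tau^{-1}D_0^{-1})^{-1}\nabla Q=-\tau D_0\nabla Q+\tau^2D_0B_0D_0\nabla Q+O(\tau^3x_1).$$

On $V_\varepsilon$ its components satisfy

$$\frac{\bar p_1}{x_1}=-\tau+O(\tau^2),\qquad \frac{\bar p_2}{x_1}=\tau^2d(2t-1)+O(\tau^3),\qquad \frac{\bar p_3}{x_1}=-2\tau^2(1+v+t)+O(\tau^3).\tag{4.6}$$

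For each fixed $\tau$, taking $\varepsilon$ small ensures that the true step and gradient satisfy

$$\|p-\bar p\|\le\tau^3x_1,\qquad|g_2+2r|\le\tau^2x_1\qquad\text{on }V_\varepsilon.\tag{4.7}$$

We can treat perturbed systems at the same time. By the implicit function theorem, a system close to $F$ has a saddle near the origin, with Hessian close to $\nabla^2Q$. Translate that saddle to the origin. Then $\|g-\nabla Q\|/\|x\|$, $B-B_0$, $D-D_0$ and $\lambda-\mu_0$ are as small as we wish near the origin, where $d$ is still given by (4.5). Hence (4.7) remains valid, and the rest of the proof applies unchanged.

From (4.6) and (4.7) we obtain

$$\begin{aligned}x_1^+&=(1-\tau+O(\tau^2))\,x_1,\\ v^+&=v-\tau(v+2t)+O(\tau^2),\\ t^+&=t+\tau\big[\,2-d+(2d+3)t+2v\,\big]+O(\tau^2).\end{aligned}$$

Take $\tau$ sufficiently small in terms of $\sigma$. Then $0<x_1^+\le(1-\tau/2)x_1$ and

$$|v^+|\le(1-\tau)\sigma/5+\tau\sigma/10+O(\tau^2)<\sigma/5.$$

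Also $|2-d|=\sigma$ and $|(2d+3)t+2v|<17\sigma/20$. So $|t^+-t|\le2\sigma\tau<\sigma/40$ for either value of $d$. There are three cases.

* If $|t|<\sigma/40$, then $|t^+|<\sigma/20$.
* If $t\ge\sigma/40$, then $g_2<0$ by (4.7). Hence $2-d=-\sigma$, and $0<t^+<t$.
* If $t\le-\sigma/40$, then $g_2>0$. Hence $2-d=\sigma$, and $t<t^+<0$.

Thus $x^+\in V_\varepsilon$. For small $\varepsilon$ no step is truncated. Inequality (3.3) holds with $\chi=4$, an absolute constant $L$, and $\lambda\ge\mu_0/2$. The first trial is therefore accepted when $\bar\mu$ is large. The iterates stay in $V_\varepsilon$ and converge geometrically to the saddle. □

The need for large $\mu_0$ in Theorems 4.1 and 4.3 is a matter of normalization. Replacing $F$ by $\kappa F$ has the same effect on the iterates as replacing $(\mu_0,\gamma)$ by $(\mu_0/\kappa,\gamma\kappa^{2a})$. For small $\kappa>0$, the examples therefore cover all $\mu_0$ above any prescribed positive number.

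Theorems 3.2, 4.1 and 4.3 together answer the question of Section 1.

**Corollary 4.1** Fix $a\ge0$, $\gamma>0$ and $\beta,\omega,\theta,C$. The following statements are equivalent.

(i) For every system satisfying Assumption 1 and all but countably many $\mu_0$, the starting points from which Algorithm 2.1 converges to a strict saddle form a null set.

(ii) $a\ge1$.

Scalings between the Lipschitz and Hölder classes, such as $\psi(t)\sim t\log(1/t)$, and rules that decrease the damping parameter infinitely often, are left for further study.

## References

[1] COLEMAN T F, LI Y. An interior trust region approach for nonlinear minimization subject to bounds[J]. SIAM J Optimization, 1996, 6(2): 418–445.

[2] BELLAVIA S, MACCONI M, MORINI B. An affine scaling trust-region approach to bound-constrained nonlinear systems[J]. Applied Numerical Mathematics, 2003, 44: 257–280.

[3] ZHU D T. An affine scaling trust-region algorithm with interior backtracking technique for solving bound-constrained nonlinear systems[J]. Journal of Computational and Applied Mathematics, 2005, 184(2): 343–361.

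[4] KANZOW C, KLUG A. On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints[J]. Computational Optimization and Applications, 2006, 35(2): 177–197.

[5] KANZOW C, KLUG A. An interior-point affine-scaling trust-region method for semismooth equations with box constraints[J]. Computational Optimization and Applications, 2007, 37(3): 329–353.

[6] SUN D M, ZHU D T. An affine-scaling trust-region method with interior backtracking technique for bound-constrained nonlinear equations[J]. Journal of Shanghai Normal University (Natural Sciences), 2007(6): 1–7.

[7] LEE J D, PANAGEAS I, PILIOURAS G, SIMCHOWITZ M, JORDAN M I, RECHT B. First-order methods almost always avoid strict saddle points[J]. Mathematical Programming, 2019, 176: 311–337.

[8] PANAGEAS I, PILIOURAS G, WANG X. Multiplicative weights update as a distributed constrained optimization algorithm: convergence to second-order stationary points almost always. arXiv:1810.05355.

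[9] MUŞAT A-A, BOUMAL N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[10] MUŞAT A-A, BOUMAL N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[11] NOUIEHED M, LEE J D, RAZAVIYAYN M. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024.

[12] FAN J Y, YUAN Y X. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption[J]. Computing, 2005, 74: 23–39.

[13] HEINKENSCHLOSS M, ULBRICH M, ULBRICH S. Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption[J]. Mathematical Programming, 1999, 86: 615–635.

[14] GRIPPO L, LAMPARIELLO F, LUCIDI S. A nonmonotone line search technique for Newton's method[J]. SIAM J Numer Anal, 1986, 23: 707–716.

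[15] ABSIL P-A, MAHONY R, ANDREWS B. Convergence of the iterates of descent methods for analytic cost functions[J]. SIAM J Optimization, 2005, 16(2): 531–547.

[16] MÁTÉ A, NEVAI P. A generalization of Poincaré's theorem for recurrence equations[J]. Journal of Approximation Theory, 1990, 63: 92–97.
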